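# Adaptive Sensing of Spreading Processes with a Perceptron Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sources of an epidemic can be inferred from the infection times of a few sensor nodes. Ghio, Boncoraglio and Zdeborová studied this problem when the sources among $N=\alpha M$ nodes are the output of an unknown perceptron acting on $M$ Gaussian covariates. For binary weights and random sensors, they found numerically that perfect recovery takes a number of sensors proportional to $M$ and is preceded by a hard phase. We determine how far this number can be reduced by choosing the sensors. Our results hold for $M\to\infty$ followed by $\alpha\to\infty$, at fixed source density, on networks independent of the covariates.

On every such network, perfect recovery needs $\Omega(M)$ sensors if they are chosen in advance, and at least $(1-o(1))M/\log_2\log\alpha$ if they are chosen adaptively. For the SI model on sparse Erdős–Rényi graphs with transmission probability $\lambda=1$, a polynomial-time algorithm attains the second bound. For every fixed $\lambda\in(0,1)$, the optimum is asymptotically twice as large and is again attained in polynomial time. On random regular graphs with $\lambda=1$, the optimum is $(1+o(1))M/\log_2\log\log\alpha$, also in polynomial time.

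In these three cases adaptivity removes the statistical-to-computational gap at leading order. On regular graphs with $\lambda<1$, our bounds differ by a factor of two. For Gaussian weights we obtain the corresponding trade-off between the number of sensors and the overlap.

## I. Introduction

Reconstructing the origin of a spreading process is a basic inference problem on networks, and observations are usually its main cost. Ghio, Boncoraglio and Zdeborová [1] showed that node covariates can lower this cost considerably. In their Perceptron Sources Spreading (PSS) model, a hidden vector of $M$ weights decides which of the $N=\alpha M$ nodes are sources. They derived an algorithm, BP-AMP, that combines belief propagation with approximate message passing.

With binary weights and a random fraction $\rho$ of sensors, they locate two thresholds. Perfect recovery becomes possible at $\rho_{\rm IT}$, and BP-AMP achieves it at a larger value $\rho_c$. Both are observed to scale as $1/\alpha$, and the interval between them is conjectured to be computationally hard. Their experiments also suggest that the graph ensemble matters little.

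In this work we ask how much a better choice of sensors can achieve. No placement made in advance beats the $1/\alpha$ scaling. An adaptive placement does, and the gain is unbounded. For the Susceptible-Infected (SI) model with binary weights, the optimal number of adaptive sensors is $(1+o(1))M/I(\alpha)$, where $M\to\infty$ first and then $\alpha\to\infty$.

**Table I.** Bits per adaptive sensor, $I(\alpha)$. The source density, the degree and the transmission probability $\lambda$ are fixed.

| Graph | $\lambda=1$ | $0<\lambda<1$ |
|---|---|---|
| Erdős–Rényi | $\log_2\log\alpha$ | $\frac12\log_2\log\alpha$ |
| Random regular | $\log_2\log\log\alpha$ | between $\frac12$ and $1$ times $\log_2\log\log\alpha$ |

In the three sharp cases, the lower bound on the number of sensors allows unlimited computation and the matching algorithm runs in polynomial time. No network independent of the covariates does better than the top left entry.

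The algorithm uses the epidemic as a search procedure. From its current estimate of the weights, it finds a node whose neighbourhood contains $K$ unlikely sources at different distances. The infection time of that node tells which of them was the nearest actual source. A linear update then extracts $\log_2K$ bits from the covariates of this source.

Section II defines the model, and Section III defines the thresholds and states the lower bounds. Section IV presents the algorithm. Sections V and VI combine the two for Gaussian and binary weights. The proofs are in the appendices.

### A. Related works

The closest work is [1], which extends the analysis of independent sources in [2]. Adaptive sensors have been studied for a single source without covariates [3]. In that setting, Ódor and Thiran [4] found only a constant-factor gain on connected Erdős–Rényi graphs with deterministic spreading. Lecomte, Ódor and Thiran [5] found a large gain on a path with random delays. They also stress a difficulty that we meet here: the delays are drawn only once, so the noise in different answers is dependent.

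If a sensor reports only whether it is a source, the problem is active learning of a perceptron [6–8]. Each answer then carries at most one bit, which is the volume-halving bound. Cui, Saglietti and Zdeborová [8] pass this bound with a strategy that is given the labels and selects the most surprising ones. Our algorithm obtains surprising examples without that access. Richer oracles are considered in [9], but there the learner designs the query region, whereas our queries are fixed by the network.

Several of our tools come from elsewhere. Transmitting information through the index of an extreme Gaussian variable is an idea from lossy compression and distributed estimation [10, 11]. Our update is a batch form of Bayesian on-line learning [12], and we compute its cost with the I-MMSE identity [13]. The lower bounds use a Shtarkov sum [14]. Lemma 6 adapts to geometric delays the anti-concentration argument for Gaussian maxima of Chernozhukov, Chetverikov and Kato [15].

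## II. The Perceptron Sources Spreading model

### A. Spreading on graphs

Let $G$ be a graph on $N$ nodes, and let $s\in\{0,1\}^N$ indicate the sources. Each ordered pair of neighbours carries a delay $D_{ij}\in\{1,2,\dots,\infty\}$. Write $D(i,v)$ for the least total delay of a path from $i$ to $v$. The infection time of $v$ is

$$\tau_v=\min_{i:\,s_i=1}D(i,v).$$

In the convention of [1], $\tau_v=t_v+1$. We impose no time horizon.

In the **SI model**, the delays are independent and geometric with parameter $\lambda\in(0,1]$. By **general delays** we mean an arbitrary law of $(G,D)$. This covers edge-dependent transmission probabilities. It also covers the deterministic-recovery SIR model of [1], where delays longer than the infectious period become infinite.

We use Erdős–Rényi (ER) graphs of fixed mean degree $d>0$, keeping all components, and random regular (RR) graphs of fixed degree $d\ge3$. The ball of radius $r$ around $v$ is denoted $\mathcal N_r(v)$. Both ensembles converge locally, to the Poisson Galton–Watson tree and the regular tree respectively. In particular, for fixed $r$, the expected number of balls $\mathcal N_r(v)$ that are not trees is $o(N)$.

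### B. Perceptron prior on the sources

Node $i$ has covariates $F_i\sim\mathcal N(0,\mathrm{Id}_M/M)$, drawn independently. The weights $u\in\mathbb R^M$ have independent standard Gaussian or uniform $\pm1$ entries. The sources are

$$s_i=s_i(u)=\mathbf 1[F_i\cdot u<\kappa].$$

The three objects $F$, $u$ and $(G,D)$ are always independent. The source density is $\delta=\Phi(\kappa)$, where $\Phi$ and $\varphi$ are the standard Gaussian distribution function and density.

The abbreviation w.h.p. refers to $M\to\infty$ at fixed $\alpha=N/M$. Logarithms without a base are natural. Constants $c,C$ may depend on $\kappa,\lambda,d$.

## III. Inference with chosen sensors

A strategy knows $G$, $F$ and the parameters, and may use random coins. It selects distinct nodes $v_1,\dots,v_n$, reads their infection times and outputs an estimate $\hat s$. It is **static** if all nodes are selected before any reading. It is **adaptive** if $v_j$ may depend on the earlier readings. As in [4, 5], all readings concern one epidemic that has already taken place.

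### A. Source retrieval and thresholds

For $0<V\le1$ and $Z\sim\mathcal N(0,1)$, define

$$\mathcal E(V)=\mathbb E\,\Phi\!\left(-\frac{|\kappa-\sqrt{1-V}\,Z|}{\sqrt V}\right).$$

This is the least error probability for guessing $s_i$ when a fraction $V$ of the variance of $F_i\cdot u$ is unexplained. It equals $\mathbb E\min(p,1-p)$, where $p$ is the conditional probability of being a source.

Explaining more of the variance replaces $p$ by a variable with the same mean and with mass on both sides of $1/2$. By Jensen's inequality, the continuous function $\mathcal E$ therefore increases strictly from $0$ to $\min(\delta,1-\delta)$.

We consider two goals, each with a number $b$ of bits per weight:

- **Binary weights:** $\hat s=s$. Here $b=1$.
- **Gaussian weights:** $\|\hat s-s\|_1\le\mathcal E(V_*)N$ for a fixed $V_*\in(0,1)$. Here $b=\frac12\log_2(1/V_*)$.

Let $\rho^{\rm ad}_{\rm IT}$ be the infimum of the $\rho$ for which some adaptive strategy with at most $\rho N$ sensors meets the goal w.h.p. Define $\rho^{\rm st}_{\rm IT}$ in the same way for static strategies. Define $\rho^{\rm ad}_c$ for adaptive strategies that use polynomially many real arithmetic operations.

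### B. Limits for all strategies

Let $H_2$ be the binary entropy in bits.

**Theorem 1.** *Fix $\kappa$ and one of the two goals, and let $\alpha\to\infty$.*

*(a) For any graphs and general delays, $\alpha\rho^{\rm st}_{\rm IT}\ge(1-o(1))\,b/I$ with $I=H_2(\delta)/\delta$.*

*Moreover, $\alpha\rho^{\rm ad}_{\rm IT}\ge(1-o(1))\,b/I$ in each of the following cases:*

*(b) $I=\log_2\log\alpha$, for any graphs and general delays;*

*(c) $I=\log_2\log\log\alpha$, for the SI model on RR graphs with fixed $\lambda\in(0,1]$;*

*(d) $I=\frac12\log_2\log\alpha$, for the SI model on ER graphs with fixed $\lambda\in(0,1)$.*

The proof is in Appendix C. Part (b) holds because source-free neighbourhoods with much more than $\log\alpha$ nodes are too rare to be useful.

Part (d) is the most delicate. A reading of size $\log\alpha$ has noise of size about $\sqrt{\log\alpha}$, but a strategy could try to cancel this noise with nearby sensors. We show that at each length scale a sensor either is isolated and suffers the noise, or shares its reading with another sensor. Both alternatives halve the information.

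## IV. The algorithm

Fix a rooted tree $\mathcal T$ of height $R$ with $\Lambda$ nodes. A **probe** is a ball $\mathcal N_R(v)$ isomorphic to $\mathcal T$, with root $v$. Set

$$(K,g)=(R,1)\ \text{ if }\lambda=1,\qquad K=\Big\lfloor\frac{\sqrt R}{\log R}\Big\rfloor,\quad g=\Big\lfloor\frac{\lambda R}{2K}\Big\rfloor\ \text{ if }\lambda<1 .$$

The **candidates** $i_1,\dots,i_K$ of a probe are the nodes at depths $g,2g,\dots,Kg$ on one fixed ray of $\mathcal T$. After reading $\tau_v$, we **decode** the candidate $J=i_k$ for which $kg/\lambda$ is closest to $\min(\tau_v,R+1)$. Ties go to the smaller $k$.

The algorithm maintains a vector $B$ whose entries behave like the scalar channel $\gamma U+\sqrt\gamma Z$, where $U$ is one weight. The posterior mean for this channel is $f_\gamma(B)=B/(1+\gamma)$ for Gaussian weights and $f_\gamma(B)=\tanh B$ for binary weights. Its mean squared error is $V=V(\gamma)$, and we put $q=1-V$.

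Given the estimate $a=f_\gamma(B)$, node $i$ has the score

$$h_i=\frac{\sqrt q\,\zeta_i-\kappa}{\sqrt V},\qquad \zeta_i=\frac{\sqrt M\,F_i\cdot a}{\|a\|}.$$

Its predicted probability of being a source is $\Phi(-h_i)$. Put $\theta=\sqrt{2\log K}-2$ and $\theta'=2\sqrt{\log\Lambda}$. A probe is **armed** if its candidates have scores in $[\theta,\theta+1]$ and its other nodes have scores in $[\theta',\theta'+1]$. Checking this requires no sensor.

The update uses a constant $\mu=\mu(\gamma)$, which does not depend on $M$. To define it, put independent standard Gaussians $\zeta_i,w_i$ and SI delays on $\mathcal T$, and condition on being armed. Declare $i$ a source when $w_i<-h_i$. In this **ideal probe**, set $\mu=-\mathbb E\,w_J$.

Finally, given a tolerance $\eta>0$, put $\nu=1/\log^2K$. Put $\Gamma=20\log\log K$ for binary weights and $\Gamma=V_*^{-1-\eta/2}-1$ for Gaussian weights.

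> **Algorithm 1.** Split a family of disjoint probes into $\lceil\log^3K\rceil$ equal pools.
>
> 1. **Initialisation.** Read $\lceil\nu M\rceil$ nodes of one pool. Summing over these nodes, set $B=-\frac{\varphi(\kappa)}\delta\sum_is_iF_i$ and $\gamma=\nu\varphi(\kappa)^2/\delta$.
>
> 2. **Rounds.** While $\gamma<\Gamma$, compute $a=f_\gamma(B)$ and open a new pool. Read the roots of its first $m=\lceil M\nu V/\mu^2\rceil$ armed probes, and decode $J$ in each. With $\Pi_a$ the projection orthogonal to $a$, update
> $$B\leftarrow B+\nu a-\frac{\mu}{\sqrt V}\sum_{\text{probes}}\Pi_aF_J,\qquad\gamma\leftarrow\gamma+\nu .$$
>
> 3. **Gaussian weights.** Output $s(f_\gamma(B))$.
>
> 4. **Binary weights.** Set $\hat u=\operatorname{sign}B$ and $\varepsilon=(\log K)^{-10}$, and open a new pool. While $\varepsilon M\ge1$, read $m=\lceil\varepsilon^{1/4}M\rceil$ unused nodes of this pool and update
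> $$\hat u\leftarrow\operatorname{sign}\Big(\hat u+\frac{M}{m\varphi(\kappa)}\sum_i\big(s_i(\hat u)-s_i\big)F_i\Big),\qquad\varepsilon\leftarrow\varepsilon/2 .$$
> Output $s(\hat u)$.

Steps 1 and 4 use only $s_i=\mathbf 1[\tau_i=0]$. The algorithm gives up if a pool has too few armed probes.

**Theorem 2.** *Consider the SI model, and fix $\kappa$, $\lambda$, a goal and $\eta>0$. The following holds for all sufficiently large $R$. Suppose that w.h.p. one can find $\beta N$ disjoint probes from $G$ in polynomial time, where*

$$\alpha\beta\ge\exp(\Lambda\log^4\Lambda).\tag{1}$$

*Then Algorithm 1 runs in polynomial time and meets the goal w.h.p., using at most $(1+\eta)\,bM/\log_2K$ sensors.*

The proof is in Appendix B.

### A. Probes in random graphs

On **ER graphs**, let $\mathcal T$ be a path rooted at one end, with $R=\lfloor\log\alpha/(\log\log\alpha)^5\rfloor$. By local convergence, the fraction of nodes that are leaves followed by $R$ nodes of degree two tends to $(de^{-d})^{R+1}$. Two such paths meet only if they start at the two ends of a path component. We can therefore take $\beta=\frac13(de^{-d})^{R+1}=\alpha^{-o(1)}$. Since $\Lambda\log^4\Lambda=o(\log\alpha)$, condition (1) holds for large $\alpha$.

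On **RR graphs**, let $\mathcal T$ be the regular tree of height $R=\lfloor\log\log\alpha/(2\log d)\rfloor$, so that $\Lambda\le d\sqrt{\log\alpha}$. Each ball meets at most $d^{2R+1}$ balls, and a greedy choice gives $\beta=1/(2d\log\alpha)$. Condition (1) holds again.

In both ensembles, $\log_2K=\log_2R$ when $\lambda=1$, and $\log_2K=(\frac12+o(1))\log_2R$ when $\lambda<1$.

## V. Gaussian weights

The **sharp cases** are ER graphs with $\lambda\in(0,1]$ and RR graphs with $\lambda=1$. In these cases the value of $\log_2K$ just found is $(1+o(1))I(\alpha)$, with $I(\alpha)$ from Table I. Theorem 2 thus matches parts (b), (c) and (d) of Theorem 1, and we obtain the following.

**Theorem 3.** *Consider the SI model with Gaussian weights, and fix $\kappa,d,\lambda$ and $V_*\in(0,1)$. In the sharp cases, the thresholds for source error $\mathcal E(V_*)$ satisfy, as $\alpha\to\infty$,*

$$\rho^{\rm ad}_{\rm IT}\sim\rho^{\rm ad}_c\sim\frac{\log_2(1/V_*)}{2\alpha\,I(\alpha)}.$$

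*On RR graphs with $\lambda<1$, both thresholds lie between $1-o(1)$ and $2+o(1)$ times their value at $\lambda=1$.*

This gives the whole learning curve in the sharp cases. With $bM/I(\alpha)$ sensors, the best achievable rescaled overlap, in the sense of [1], tends to

$$\widetilde{\rm O}(b)=1-\frac{\mathcal E(4^{-b})}{\min(\delta,1-\delta)}.$$

For $\kappa=0$ this equals $\frac2\pi\arccos(2^{-b})$. By Theorem 1(a), no static strategy achieves a fixed positive rescaled overlap w.h.p. with the same budget once $\alpha$ is large.

## VI. Binary weights

The same comparison with $b=1$ gives the thresholds for perfect recovery.

**Theorem 4.** *Consider the SI model with binary weights, and fix $\kappa,d,\lambda$. In the sharp cases, the thresholds for recovering every source satisfy, as $\alpha\to\infty$,*

$$\rho^{\rm ad}_{\rm IT}\sim\rho^{\rm ad}_c\sim\frac1{\alpha\,I(\alpha)}.$$

*On RR graphs with $\lambda<1$, both thresholds lie between $1-o(1)$ and $2+o(1)$ times their value at $\lambda=1$.*

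### A. Consequences for the hard phase

In the sharp cases $\rho^{\rm ad}_c/\rho^{\rm ad}_{\rm IT}\to1$, so any remaining hard phase has vanishing relative width. In all four cases $\rho^{\rm ad}_c/\rho^{\rm st}_{\rm IT}\to0$. The efficient algorithm therefore needs a vanishing fraction of the sensors that the Bayes-optimal estimator needs in the setting of [1].

The gain requires infection times. Sensors that report only their initial state have $2^n$ possible records, so Appendix C.1 gives $n\ge(1-o(1))M$ even with adaptivity.

Two features differ from the picture reported for random sensors. First, the ensemble matters: the ratio between the RR and ER thresholds diverges. Second, the leading constant on ER graphs is discontinuous in $\lambda$. Every fixed $\lambda<1$ costs the same factor of two relative to $\lambda=1$.

## VII. Conclusions

On networks independent of the covariates, static placement cannot improve the $1/\alpha$ scaling of the sensor density, and adaptive placement can improve it by at most a factor of order $\log\log\alpha$. The SI model on ER graphs attains this order in polynomial time, with the optimal constant for each $\lambda$.

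These statements are asymptotic, and the gains grow slowly. We make no claim about the values of $\alpha$ simulated in [1], or about the conjectured hardness for random sensors. The constant for RR graphs with $\lambda<1$ remains open between one and two.

## Appendix A: Two facts about the perceptron

Let $u,u'\in\{\pm1\}^M$ differ in $xM$ coordinates. Plackett's formula for the bivariate Gaussian [16] gives

$$\mathbb P\big(s_i(u)\ne s_i(u')\big)=\frac1\pi\int_0^{2\arcsin\sqrt x}e^{-\kappa^2/(1+\cos t)}\,dt\ \in\ \big[\tfrac12e^{-\kappa^2}\sqrt x,\ \sqrt x\big].\tag{A1}$$

Next, fix $\alpha\ge2$, an integer $k$ and a function $\psi:\{0,1\}^k\to[0,1]$. Then w.h.p.

$$\sup_{u^1,\dots,u^k\in\mathbb R^M}\Big|\frac1N\sum_i\psi\big(s_i(u^1),\dots,s_i(u^k)\big)-\mathbb E\psi\Big|\le3\sqrt{\frac{k\log(e\alpha)}\alpha},\tag{A2}$$

where $\mathbb E\psi$ is the mean for a fresh row of covariates. Indeed, by Sauer's lemma there are at most $(e\alpha)^{k(M+1)}$ label patterns. Symmetrisation and Massart's finite-class bound show that the expected supremum is at most $(2\sqrt2+o(1))\sqrt{k\log(e\alpha)/\alpha}$. The bounded-differences inequality then gives (A2). See [17] for these standard tools.

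## Appendix B: Analysis of Algorithm 1

### 1. The ideal probe

**Lemma 1.** *As $R\to\infty$, we have $\mu\ge(1-o(1))\sqrt{2\log K}$, uniformly in $\gamma$ and $\mathcal T$.*

*Proof.* Some non-candidate is a source with probability at most $\Lambda\Phi(-\theta')\le1/\Lambda$. No candidate is a source with probability at most $\exp(-K\Phi(-\theta-1))$. This tends to zero, because $K\Phi(1-\sqrt{2\log K})\to\infty$.

Outside these two events, let $i_k$ be the source nearest to the root. Its delay $T$ to the root is a sum of $kg$ independent geometric variables. If $\lambda=1$, then $T=k$. Otherwise, Chebyshev's inequality gives

$$\mathbb P\big(|T-kg/\lambda|\ge g/(2\lambda)\big)\le4K/g\to0 .$$

When this deviation does not occur, $T\le R$. The other sources lie farther along the same ray, so the reading is $T$ and $J=i_k$.

Thus $-w_J>\theta$ except on an event of probability $p=o(1)$. By Cauchy–Schwarz,

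$$\mu\ge(1-p)\theta-\Big(p\,\mathbb E\max_kw_{i_k}^2\Big)^{1/2},$$

and $\mathbb E\max_kw_{i_k}^2=O(\log K)$. ∎

### 2. The supply of armed probes

There are at most $1+\Gamma/\nu=o(\log^3K)$ rounds, so there are enough pools. In each round $q\ge\gamma/(1+\gamma)\ge c/\log^2K$, by comparison with the best linear estimator. Also $V\ge1/K$ for large $K$. For binary weights this follows from $V\ge\Phi(-\sqrt\Gamma)$.

Delays are at least one, so $\min(\tau_v,R+1)$ depends only on the sources and delays in the probe of $v$. Consequently, the covariates and delays of a new pool are independent of $u$ and of everything computed so far. In particular, its $\zeta_i$ are independent standard Gaussians.

Arming confines each $\zeta_i$ to an interval of length $\sqrt{V/q}\ge K^{-1/2}$, on which $|\zeta_i|\le(|\kappa|+\theta'+1)/\sqrt q$. A probe is therefore armed with probability at least $\exp(-C\Lambda\log^3\Lambda)$. By (1), for large $R$, the pool contains at least $M\ge m$ armed probes w.h.p.

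### 3. Evolution of the field

Below, $o_P(\sqrt M)$ denotes a vector whose norm divided by $\sqrt M$ tends to zero in probability.

**Lemma 2.** *After the initialisation and after each round,*

$$B=\gamma u+\sqrt\gamma\,\xi+o_P(\sqrt M),$$

*where $\xi$ is a standard Gaussian vector independent of $u$, possibly on an enlarged probability space.*

*Proof.* For the initialisation, write $\sqrt MF_i=w_iu/\|u\|+\chi_i$ with $\chi_i\perp u$. The law of large numbers gives $M^{-1}\sum s_iw_i\to-\nu\varphi(\kappa)$ and $M^{-1}\sum s_i\to\nu\delta$. Given $u$ and the $w_i$, the $\chi_i$ are independent standard Gaussians on $u^\perp$. Completing their normalised sum with one independent Gaussian coordinate proves the claim.

Suppose the claim holds before a round. Since $f_\gamma$ is a Lipschitz posterior mean, both $\|a\|^2/M$ and $a\cdot u/M$ tend to $q$. Write $u=\sqrt M(c_1e_1+c_2e_2)$, where $e_1=a/\|a\|$, the unit vector $e_2$ is orthogonal to $e_1$, and $c_2\ge0$. Then

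$$(c_1,c_2)\to(\sqrt q,\sqrt V),\qquad\sqrt{VM}\,e_2=u-a+o_P(\sqrt M).$$

Condition on $u$ and the past. In the new pool, decompose

$$\sqrt MF_i=\zeta_ie_1+w_ie_2+\chi_i ,\qquad \chi_i\perp e_1,e_2 .$$

The three components are independent. Node $i$ is a source exactly when $c_1\zeta_i+c_2w_i<\kappa$. In the limit, this condition becomes $w_i<-h_i$.

Given which probes are armed, the selected probes are independent and identically distributed. By dominated convergence the conditional mean of $w_J$ tends to $-\mu$, and its variance is bounded. Hence $m^{-1}\sum w_J\to-\mu$.

Neither arming nor decoding depends on the $\chi_i$. So $-\sum\chi_J$ is $\sqrt m$ times the projection, orthogonal to $e_1$ and $e_2$, of a fresh standard Gaussian vector $\xi'$. Using $m/M\to\nu V/\mu^2$, we get

$$-\frac\mu{\sqrt V}\sum\Pi_aF_J=\nu(u-a)+\sqrt\nu\,\xi'+o_P(\sqrt M).$$

Adding $B+\nu a$ proves the claim for $\gamma+\nu$. The number of rounds does not depend on $M$, so induction applies. ∎

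### 4. The number of sensors

The function $V$ is decreasing and at most one. By Lemma 1, steps 1 and 2 therefore use at most

$$M\Big[\nu+\frac{1+o(1)}{2\log K}\Big(\nu+\int_0^\Gamma V(\gamma)\,d\gamma\Big)\Big]\tag{B1}$$

sensors, where $o(1)$ refers to $R\to\infty$. The I-MMSE identity [13] states that $\int_0^\Gamma V$ is twice the mutual information, in nats, between $U$ and $\sqrt\Gamma U+Z$.

For binary weights the integral is at most $2\log2$, so (B1) is at most $(1+o(1))M/\log_2K$.

For Gaussian weights the integral equals $\log(1+\Gamma)$, so (B1) is $(1+\eta/2+o(1))\,bM/\log_2K$. By Lemma 2, the output errs on a fresh row with probability tending to $\mathcal E(V(\gamma))\le\mathcal E(V_*^{1+\eta/2})<\mathcal E(V_*)$. Condition (1) forces $\alpha\ge e^R$. For large $R$, (A2) with $k=2$ then shows that the goal is met w.h.p. This proves Theorem 2 for Gaussian weights.

### 5. Perfect recovery

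Put $\varepsilon_0=(\log K)^{-10}$. By Lemma 2, the fraction of errors in $\operatorname{sign}B$ tends to $\Phi(-\sqrt\gamma)\le\frac12e^{-\Gamma/2}=\varepsilon_0/2$.

**Lemma 3.** *Let $K$ be large and $1/M\le\varepsilon\le\varepsilon_0$. Suppose $\hat u$ has at most $\varepsilon M$ errors. After one update of step 4 it has at most $\varepsilon M/2$ errors, except with probability $C\varepsilon^{-7/8}/M$.*

*Proof.* Condition on $u$ and $\hat u$, and let $T$ be the vector whose sign is taken. Since $\mathbb E[s_i(u)F_i]=-\varphi(\kappa)u/M$, and likewise for $\hat u$, we have $\mathbb ET=u$.

Let $X$ count the new sensors with $s_i(\hat u)\ne s_i$. By (A1), $X$ is binomial with mean at most $m\sqrt\varepsilon$. The components of the $F_i$ orthogonal to $H=\operatorname{span}(u,\hat u)$ are independent of the labels. Hence

$$T-u=e+\sigma\xi,\qquad\sigma^2=\frac{MX}{m^2\varphi(\kappa)^2},\qquad e=P_H(T-u)-\sigma P_H\xi,$$

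where $\xi$ is a standard Gaussian vector independent of $X$.

Hölder's inequality and (A1) give $\mathbb E\big[\mathbf 1[s_i(\hat u)\ne s_i]\,M\|P_HF_i\|^2\big]\le C\varepsilon^{3/8}$. It follows that $\mathbb E\|e\|^2\le C\varepsilon^{1/8}$. At most $4\|e\|^2$ coordinates of $e$ have size $1/2$ or more. By Markov's inequality, their number exceeds $\varepsilon M/4$ with probability at most $C\varepsilon^{-7/8}/M$.

By Chebyshev's inequality, $X\le2m\sqrt\varepsilon$ except with probability $\varepsilon^{-3/4}/M$. In that case $\sigma^2\le C\varepsilon^{1/4}$. The number of coordinates of $\sigma\xi$ of size $1/2$ or more is then binomial, with mean at most $2M\exp(-c\varepsilon^{-1/4})\le\varepsilon^2M$. It exceeds $\varepsilon M/4$ with probability at most $C/M$.

All remaining coordinates of $T$ have the correct sign. ∎

Summed over the dyadic values $\varepsilon\ge1/M$, the failure probabilities are $O(M^{-1/8})$. After the last update there is less than one error, so $\hat u=u$. Step 4 uses at most $7\varepsilon_0^{1/4}M=7M/\log^{5/2}K$ sensors, which is negligible next to $M/\log K$. This completes the proof of Theorem 2.

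## Appendix C: Proof of Theorem 1

Fix a small $\eta>0$ and take $\alpha$ large. Let $\mathcal S=\{u:|\,\|u\|^2/M-1|\le M^{-1/4}\}$, which contains the true weights w.h.p.

### 1. Reduction to counting

**Lemma 4.** *There are sets $\mathcal A_F(\hat s)\subset\mathbb R^M$, each of prior measure at most $2^{-(1-\eta)bM}$, such that w.h.p. $u\in\mathcal A_F(\hat s)$ for every $\hat s$ that meets the goal.*

*Proof for binary weights.* Let $\mathcal A_F(\hat s)=\{u'\}$ if $u'$ is the only sign vector with $s(u')=\hat s$, and let it be empty otherwise. We have $\binom Mk\le e^{2\sqrt{kM}}$. By (A1), the probability that another sign vector has the same sources as $u$ is at most $\sum_{k=1}^Me^{(2-c\alpha)\sqrt{kM}}\to0$.

*Proof for Gaussian weights.* Put $V_2=V_*^{1-\eta}$ and choose $V_1\in(V_*,V_2)$. Choose $k$, and then $\alpha$, so large that

$$\frac1{2\sqrt k}+3\sqrt{\frac{k\log(e\alpha)}\alpha}<\mathcal E(V_1)-\mathcal E(V_*).\tag{C1}$$

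Let $\psi=\min(\bar s,1-\bar s)$, where $\bar s$ is the average of the $k$ labels. If (A2) fails for $\psi$, take all sets to be empty. Otherwise put

$$\mathcal A_F(\hat s)=\{u'\in\mathcal S:\|\hat s-s(u')\|_1\le\mathcal E(V_*)N\}.$$

Suppose that one of these sets has measure greater than $V_2^{M/2}=2^{-(1-\eta)bM}$. For a subspace $H$ of dimension $1\le h<k$, the ratio $\operatorname{dist}(u',H)^2/\|u'\|^2$ has the law $\mathrm{Beta}(\frac{M-h}2,\frac h2)$. It is at most $V_1$ with probability at most $M^{O(1)}V_1^{M/2}$. We can therefore choose $u^1,\dots,u^k$ in the set so that each $u^j$ has squared distance greater than $V_1\|u^j\|^2$ from the span of its predecessors.

For a fresh row $f$, let $p_j$ be the probability that $f\cdot u^j<\kappa$ given $f\cdot u^1,\dots,f\cdot u^{j-1}$. Then $\mathbb E\min(p_j,1-p_j)\ge\mathcal E(V_1)-o(1)$. If $\bar p$ is the average of the $p_j$, then $\bar s-\bar p$ is an average of martingale differences, so $\mathbb E|\bar s-\bar p|\le1/(2\sqrt k)$. Concavity of $\min(x,1-x)$ gives

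$$\mathbb E\psi\ge\mathcal E(V_1)-\frac1{2\sqrt k}-o(1).$$

At each node, however, $\hat s_i$ disagrees with at least a fraction $\psi$ of the $k$ labels. The empirical mean of $\psi$ is thus at most $\mathcal E(V_*)$. This contradicts (A2) and (C1). ∎

Let $W$ be side information that is independent of $u$ and contains $G$, $F$ and the coins. Let $Y$ be a discrete **record** such that $\hat s$ is a function of $(W,Y)$. For an event $\mathcal G$, define

$$\mathcal Z=\sum_y\sup_u\mathbb P(Y=y,\ \mathcal G\mid u,W).$$

Integrating over $u$ separately for each $y$ gives

$$\mathbb P\big(\mathcal G,\ u\in\mathcal A_F(\hat s)\mid W\big)\le\mathcal Z\,2^{-(1-\eta)bM}.$$

Now consider a strategy with $n=\lfloor(1-3\eta)bM/I\rfloor$ sensors; strategies with fewer can be padded. To show that it does not succeed w.h.p., it suffices to find $W$, $Y$ and $\mathcal G$ such that

$$\liminf_{M\to\infty}\mathbb P(\mathcal G)>0\qquad\text{and}\qquad\mathcal Z\le2^{(1+\eta)In}.\tag{C2}$$

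Since $\eta$ is arbitrary, this will prove the theorem.

### 2. Arbitrary networks: parts (a) and (b)

For a node $v$, list the nodes $i$ with $D(i,v)<\infty$ by increasing $D(i,v)$, breaking ties by label. Let $E_v$ consist of the nodes before the first source, or of the whole list if it has no source. Put $k_v=|E_v|+1$. The set $E_v$ contains every $i$ with $D(i,v)<\tau_v$. Given $(G,D)$, the rank $k_v$ determines $\tau_v$.

Given $(G,D)$ and $u\in\mathcal S$, the sources are independent with density $\delta+o(1)$. Hence $k_v$ is dominated by a geometric variable with that parameter. Put $L=\lceil4\log\alpha/(\delta\lambda)\rceil$, reading $\lambda=1$ for general delays. With $x_v=k_v$, we obtain

$$\mathbb E\Big[\sum_vx_v\mathbf 1[x_v>L]\ \Big|\ u\Big]\le\frac M\alpha,\qquad u\in\mathcal S.\tag{C3}$$

In each part of the theorem, $M/\alpha\le n/L^{10}$ for large $\alpha$.

For (b), include $D$ in $W$ and take $Y=(k_{v_1},\dots,k_{v_n})$. By (C3), the event $\mathcal G=\{\sum_jk_{v_j}\le2nL\}$ has probability at least $1/2$. It allows at most $\binom{2nL}n\le(2eL)^n$ records. This gives (C2).

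For (a), use the same $W$ and $Y$. The sensors are now determined by $W$. W.h.p. all entries of $FF^\top-\mathrm{Id}$ and of $F$ are at most $M^{-1/3}$ in size. On this event, the Lindeberg central limit theorem for at most $L$ rows gives

$$\mathbb P(k_v>k\mid W)\le(1-\delta)^k+o(1),$$

uniformly in $v$ and $k\le L$. Together with (C3), this bounds the mean of $\sum_jk_{v_j}$, restricted to an event of probability $1-o(1)$, by $n/\delta+M/\alpha+o(M)$.

For any fixed $\delta'<\delta$ and large $\alpha$, Markov's inequality shows that $\mathcal G=\{\sum_jk_{v_j}\le n/\delta'\}$ has probability bounded away from zero. It allows at most $2^{nH_2(\delta')/\delta'}$ records. Taking $\delta'$ close to $\delta$ gives (C2).

### 3. Unusual delays are rarely found

From now on we consider the SI model on ER or RR graphs, and $W$ contains only $G$, $F$ and the coins. Expectations are conditional on an arbitrary $u\in\mathcal S$.

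Bound (C3) also holds for $x_v=\deg v$, by the tails of the degree distribution. It holds for $x_v=\tau_v\mathbf 1[\tau_v<\infty]$ as well. Indeed, the first source in a breadth-first search from $v$ has an index dominated by a geometric variable, and its distance from $v$ is smaller than its index. So $x_v$ is dominated by a geometric sum of delays, which is geometric with parameter $\delta\lambda+o(1)$.

Let $\mathcal X$ be the set of edges with an endpoint in $\bigcup_jE_{v_j}$. By (C3),

$$\mathbb E|\mathcal X|\le nL^2+(L+1)M/\alpha\le2nL^2 .$$

**Lemma 5.** *Let $\mathcal I_x$ be sets of edges determined by $G$, with each edge in at most $m$ of them. Given $G$, let $\mathcal B_x$ be an event of probability at most $p$ that depends only on the delays on $\mathcal I_x$. Then the expected number of $x$ for which $\mathcal B_x$ occurs and $\mathcal I_x$ meets $\mathcal X$ is at most $2pmnL^2$.*

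*Proof.* Condition on $(u,W)$. Run the strategy, computing each reading by Dijkstra's algorithm backwards from the sensor and stopping at the first source. Whenever a non-source is settled, reveal both delays on each of its edges. The revealed edges are exactly $\mathcal X$.

Until this procedure first touches $\mathcal I_x$, it has seen only delays outside $\mathcal I_x$. The event that it ever touches $\mathcal I_x$ is therefore independent of $\mathcal B_x$. Finally, at most $m|\mathcal X|$ of the sets are touched. ∎

### 4. Regular graphs: part (c)

Put $r=\lceil\log_2L\rceil$. A ball of radius $r$ that is a tree has at least $L$ nodes. The expected number of nodes with no source within distance $r$ is therefore at most $2M/\alpha$.

Call $v$ *delayed* if some self-avoiding path of at most $r$ edges ending at $v$ has total delay above $C_1r$. Apply Lemma 5 with $\mathcal I_v$ the edges of $\mathcal N_r(v)$ and $m=d^{r+1}=L^{O(1)}$. By a Chernoff bound and a union bound over paths, a large constant $C_1$ makes $2pmL^2\le1/L$. So the expected number of delayed sensors that are not sources is at most $n/L$.

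Every other sensor with a source within distance $r$ has a reading of at most $C_1r$. Record an infinite reading as $y_j=1$ and a finite one as $y_j=\tau_{v_j}+2$. Then

$$\mathbb E\sum_jy_j\le n(C_1r+2)+L\Big(\frac nL+\frac{2M}\alpha\Big)+\frac M\alpha\le2C_1rn .$$

The event $\mathcal G=\{\sum_jy_j\le4C_1rn\}$ has probability at least $1/2-o(1)$ and allows at most $(4eC_1r)^n$ records. Since $r=O(\log\log\alpha)$, this gives (C2).

### 5. Stochastic spreading on ER graphs: part (d)

We first show that competing infection paths in a tree cannot remove the noise.

**Lemma 6.** *Fix $\lambda\in(0,1)$ and consider a rooted tree with at most $L$ nodes and SI delays. For each node $x$ at depth $r\ge1$, let $T_x$ be its delay to the root, and fix $\sigma_x\in\mathbb Z\cup\{\infty\}$. Then, for every integer $t$,*

$$\mathbb P\Big(\min_x(\sigma_x+T_x)=t\Big)\le C\sqrt{\frac{\log L}r}.$$

*Proof.* We may discard the $x$ with $\sigma_x=\infty$ and assume $C\log L\le r\le L$. The variable $T_x-r$ has mass function $f(m)=\binom{m+r-1}m\lambda^r(1-\lambda)^m$ and mean $\bar m=r(1-\lambda)/\lambda$.

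Call the minimiser with the smallest label the winner, and put $Q_x(m)=\mathbb P(x\text{ wins}\mid T_x=r+m)$. Under this conditioning, the excess delays on the path of $x$ form a uniform composition of $m$ into $r$ non-negative parts. Removing one of the $m$ units uniformly at random gives a uniform composition of $m-1$. This lowers $T_x$ by one and every other total by at most one, so a winning $x$ still wins. Hence $Q_x$ is non-increasing.

With $m_x=t-\sigma_x-r$, the probability to be bounded is $\sum_xf(m_x)Q_x(m_x)$. Put $z=C_2\sqrt{r\log L}$. For a large constant $C_2$, a Chernoff bound gives $f(m)\le L^{-2}$ when $m<\bar m-z$. The terms with $m_x<\bar m-z$ thus contribute at most $1/L$.

We may assume that $2z\le\bar m/2$. For $m\ge\bar m-2z$,

$$\frac{f(m-1)}{f(m)}=\frac m{(1-\lambda)(m+r-1)}\ge1-\frac{2z}{\bar m}.$$

Put $H=\lfloor\sqrt{r/\log L}\rfloor\le z$. It follows that $f(m-h)\ge cf(m)$ for $m\ge\bar m-z$ and $0\le h\le H$. By monotonicity of $Q_x$, the remaining terms sum to at most $c^{-1}\mathbb P(\min_x(\sigma_x+T_x)=t-h)$ for each such $h$. Averaging over $h$ bounds them by $1/(c(H+1))$. ∎

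**Types of sensors.** Put $A=\lceil\log^2L\rceil$, and call an edge *slow* if either of its delays exceeds $A$. This has probability at most $p=2(1-\lambda)^A$, which is smaller than any fixed power of $1/L$ for large $\alpha$.

A sensor $v$ is *regular* if all of the following hold:

- $1\le\tau_v\le L$ and $k_v\le L$;
- $\mathcal N_L(v)$ is a tree;
- no slow edge has an endpoint within distance $\tau_v/A^2$ of $v$.

It is *exceptional* if $1\le\tau_v<\infty$ and it is not regular.

Suppose an exceptional sensor $v$ violates the third condition, and let $i$ be the nearest endpoint of a slow edge. A shortest path between $v$ and $i$ has no slow edge, so $D(i,v)$ and $D(v,i)$ are at most $\tau_v/A$. Thus $i\in E_v$, and the slow edge belongs to $\mathcal X$. Also $\tau_i\ge\tau_v-\tau_v/A>D(v,i)$, so $v\in E_i$. Each endpoint $i$ therefore accounts for at most $k_i$ such sensors.

By Lemma 5 applied to single edges, and by (C3), the expected number of exceptional sensors is at most

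$$4pnL^3+3M/\alpha+o(N)\le n/L^2 .$$

Using (C3) again, their readings have expected sum at most $2n/L$. Let $\mathcal G$ be the event that this sum is at most $n$. It has probability at least $1/2$.

Let $Y$ record all readings and which sensors are regular. The *frame* of a record consists of the set $\mathcal R$ of regular indices and all the other readings. On $\mathcal G$ there are at most $8^n$ frames. Indeed, there are $4^n$ ways to mark the sensors as zero, infinite, regular or exceptional, and then at most $2^n$ choices of exceptional readings.

Fix $W$ and a frame. A record $y$ determines the sensors, and $v_j$ depends only on $y_1,\dots,y_{j-1}$. For $j\in\mathcal R$, define

$$\ell_j'=\min_{k\in\mathcal R,\,k<j}\operatorname{dist}(v_j,v_k),\qquad\ell_j=\min(y_j,\ell'_j),\qquad r_j=\min\Big(y_j,\min_{k\in\mathcal R\setminus\{j\}}\operatorname{dist}(v_j,v_k)\Big).$$

Empty minima are infinite. We have $1\le r_j\le\ell_j\le L$.

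**Step 1: isolated sensors are noisy.** We claim that, for every $u$,

$$\mathbb P(Y=y\mid u,W)\le\prod_{j\in\mathcal R}CA\sqrt{\frac{\log L}{r_j}}.\tag{C4}$$

Assume that the left side is positive. For $j\in\mathcal R$, put $\varrho_j=\lfloor r_j/A^2\rfloor$ and $U_j=\mathcal N_{\varrho_j}(v_j)$. These balls are disjoint. On $\{Y=y\}$ they contain no slow edge, so $U_j\subset E_{v_j}$. Hence $U_j$ has no source and at most $L$ nodes, and these two properties do not depend on the delays.

On $\{Y=y\}$, suppose a fastest infection path to $v_j$ visits a node $i\in U_k$ with $k\ne j$. Then

$$y_j\ge\tau_i+r_k-\varrho_k>\tau_i+A\varrho_k\ge y_k .$$

Order $\mathcal R$ by increasing reading. Let $\tilde\tau_j$ be the least delay from a source to $v_j$ along paths in $\mathcal N_L(v_j)$ that avoid the balls later in this order. A fastest path has at most $y_j\le L$ edges, so the inequality above shows that $\tilde\tau_j=y_j$ on $\{Y=y\}$.

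Now reveal the delays of all edges not contained in a ball, and then the delays inside the balls, in the chosen order. The neighbourhood $\mathcal N_L(v_j)$ is a tree and $U_j$ has no source. When $U_j$ is reached, $\tilde\tau_j$ therefore has the form in Lemma 6, with depth $\varrho_j$ and with offsets $\sigma_x$ that are already revealed.

If $\varrho_j\ge1$, the conditional probability that $\tilde\tau_j=y_j$ is thus at most $CA\sqrt{\log L/r_j}$. If $\varrho_j=0$, this bound exceeds one. Multiplying the bounds gives (C4).

**Step 2: sensors that are not isolated come in pairs.** We claim that

$$\prod_{j\in\mathcal R}r_j^{-1/2}\le(2L)^{n/2}\prod_{j\in\mathcal R}\ell_j^{-1}.\tag{C5}$$

For $x\in[1,L]$, let $\mathcal J_x=\{j\in\mathcal R:r_j\le x<\ell_j/2\}$. If $j\in\mathcal J_x$, then $r_j<\ell_j$, so a regular sensor $v_k$ with $k>j$ lies within distance $x$ of $v_j$. This sensor has $\ell_k\le x$.

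Distinct sensors indexed by $\mathcal J_x$ are more than $2x$ apart, so they give distinct $k$. Therefore $|\mathcal J_x|\le\#\{k\in\mathcal R:\ell_k\le x\}$. Integrating against $dx/x$ over $[1,L]$ yields

$$\sum_{j\in\mathcal R}\log\frac{\ell_j}{2r_j}\le\sum_{k\in\mathcal R}\log\frac L{\ell_k},$$

which implies (C5).

**Step 3: summing over records.** Fix $j\in\mathcal R$ and the readings before $j$. These determine $\ell_j'$. We sum $1/\ell_j$ over the values of $y_j$ that can occur.

If $y_j<A^2\ell_j'$, then $1/\ell_j\le A^2/y_j$. These values contribute at most $A^2(1+\log L)$.

If $y_j\ge A^2\ell_j'$, then $\ell_j=\ell_j'$. By regularity, a shortest path from $v_j$ to the nearest earlier regular sensor $v_k$ has no slow edge, so $|y_j-y_k|\le A\ell_j'$. These values contribute at most $3A$.

We combine (C4) and (C5), sum over the regular readings from the last index to the first, and then sum over frames. The result is

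$$\mathcal Z\le8^n(2L)^{n/2}\big(CA^3\log^{3/2}L\big)^n=(\log\alpha)^{(1/2+o(1))n},$$

where $o(1)$ refers to $\alpha\to\infty$. This gives (C2) with $I=\frac12\log_2\log\alpha$ and completes the proof of Theorem 1. ∎
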